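# Stochastic Bandits with Linear Constraints: When Is Logarithmic Regret Possible?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual linear bandits in which the expected cost of the policy must stay below a threshold in every round. When this constraint binds, known safe algorithms have regret of order $\sqrt T$ even on instances with large gaps. We show that the achievable rate depends on what the expectation is conditioned on. If it is conditioned only on the action sets, the constraint can be met exactly in every round with $O(\log^2T)$ regret, for any fixed sequence of action sets with a gap. If it is also conditioned on all past actions, there is a sharp phase transition. For i.i.d. action sets with a gap, the regret is polylogarithmic when the cost signals carry more Fisher information than the actions of the optimal policy reveal. It is of order $\sqrt T$ when they carry less in some direction. In multi-armed bandits, this criterion compares the variance of the cost between arms with its variance within arms.

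## 1 Introduction

In a *stochastic linear bandit*, an agent repeatedly picks a feature vector in $\mathbb R^d$ and receives a noisy linear reward. The worst-case regret over $T$ rounds is of order $d\sqrt T$. It falls to $O(\log^2T)$ when a gap separates the best action from the others (Abbasi-Yadkori et al., 2011). When actions also have costs, such as side effects, one can constrain either the total cost or the cost of each round. Total-cost constraints still allow logarithmic regret (Li et al., 2021). However, they let the agent offset a risky treatment of one patient by a cautious treatment of another.

Pacchiano et al. (2020) proposed a *stage-wise* constraint that forbids such offsetting: the agent may randomize, but the expected cost of its policy must be at most $\tau$ in each round. Their algorithm, OPLB, has regret $\widetilde O(d\sqrt T/(\tau-c_0))$, where $c_0$ is the cost of a known safe action. Its pessimism leaves about $1/\sqrt t$ of the allowed cost unused in round $t$, so large gaps do not improve the rate. Gangrade et al. (2024) traced the $\sqrt T$ rate of safe bandits to a *precision barrier*: no agent can locate the boundary of the feasible set more accurately than $1/\sqrt t$.

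Our starting point is that an agent that randomizes does not have to locate its policy. It only has to sample from it, and the noise in its past cost signals can supply part of the randomness. Whether this is allowed depends on what the expectation in the constraint is conditioned on. We describe the conditioning by an *observer*, and define the policy as the law of the next action given what the observer has seen. For instances with a gap and a binding constraint, we obtain the following rates.

| Observer | Has seen | Regret |
|---|---|---|
| Blind | the action sets | $O(\log^2T)$ |
| Action | the action sets and all past actions | polylogarithmic if $\rho<1$, $\ \widetilde\Theta(\sqrt T)$ if $\rho>1$ |
| Full | the entire history | $\widetilde\Theta(\sqrt T)$ if $\rho>0$ |

Here $\rho$ is an explicit ratio of two Fisher informations, defined for i.i.d. action sets. The last row is the notion that OPLB satisfies, and the first two rows relax it. The second row gives up nothing that can be seen in the sequence of actions: with high probability, every action is drawn from a feasible policy given all earlier actions.

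We define the problem in Section 2. In Section 3, we give an algorithm that computes an optimistic-pessimistic policy and then refunds the cost lost to pessimism. Section 4 contains the upper and lower bounds. To our knowledge, these are the first polylogarithmic regret bounds with zero violation of a binding, unknown, stage-wise constraint in contextual bandits. In Section 5, we compute $\rho$ for multi-armed bandits.

## 2 Problem Formulation

For a function $f$ and a distribution $\pi$ on a finite set, we write $f(\pi)=\sum_x\pi(x)f(x)$. Vector inequalities are entrywise, $y^I$ is the subvector indexed by $I$, and $\|x\|_M^2=x^\top Mx$. The letter $C$ denotes absolute constants. The horizon $T\ge8$ is known.

In round $t$, the agent receives a finite set $\mathcal A_t\subset\mathbb R^d$ and plays $x_t\in\mathcal A_t$. It observes a reward $r_t$ with mean $r(x_t)=\langle x_t,\theta_*\rangle$ and $m$ costs $c_t^i$ with means $c^i(x_t)=\langle x_t,\mu_*^i\rangle$. A policy $\pi$ is *feasible* if $c(\pi)\le\tau$, where $\tau\in[0,1]^m$. Let $r_t^*$ be the largest reward of a feasible policy on $\mathcal A_t$. The regret is
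$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(r_t^*-r(x_t)\big).$$

An observer is a filtration $(\mathcal G_t)$.

- The **blind observer** knows $\mathcal A_{1:t}$. For this observer, we take the action sets to be arbitrary but fixed in advance.
- The **action observer** also knows $x_{1:t-1}$. The law of $\mathcal A_t$ may depend on the earlier action sets and actions.
- The **full observer** also knows all earlier reward and cost signals.

The policy of round $t$ is $\pi_t=\mathrm{Law}(x_t\mid\mathcal G_t)$. An agent is *safe* for the observer if
$$\mathbb P\big(c(\pi_t)\le\tau\ \text{ for all }t\le T\big)\ge1-1/T.$$
For the blind observer, $\pi_t$ is not random, so safety means $\mathbb E[c(x_t)]\le\tau$ for every $t$. For all three observers, $\mathcal R(T)=\mathbb E\sum_t(r_t^*-r(\pi_t))$.

**Assumption 1.** Given the past and $x_t$, the law of the noise depends only on $t$ and $x_t$. Each of its coordinates is centered and $R$-sub-Gaussian.

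**Assumption 2.** All mean rewards and costs lie in $[0,1]$, all actions have norm at most $L$, and $\|\theta_*\|,\|\mu_*^i\|\le S$. The constants $R,L,S\ge1$ are known.

**Assumption 3.** Every $\mathcal A_t$ contains a known action $x_0$ with known cost vector $c_0$, and $\gamma:=\min_i(\tau^i-c_0^i)>0$.

These assumptions hold throughout. They follow Pacchiano et al. (2020), who also allow martingale noise and infinite action sets. The next assumption is not needed for the blind observer. It covers Gaussian costs with known variance and Bernoulli costs.

**Assumption 4.** The cost signals of a round are conditionally independent, and $c_t^i$ has variance $\sigma^2(c^i(x_t))$. The function $\sigma^2$ is known, $1$-Lipschitz on $[0,1]$, and positive on $(0,1)$.

**The gap.** Let $\pi^*$ be an optimal policy on $\mathcal A$, with value $r^*$, support $B$, set of tight constraints $I$, and multipliers $\lambda\in\mathbb R^I$. Define
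$$g(x)=r^*-r(x)+\lambda^\top(c^I(x)-\tau^I),\qquad V=\sum_x\pi^*(x)(c^I(x)-\tau^I)(c^I(x)-\tau^I)^\top .$$
We call $\mathcal A$ *nondegenerate* if $|B|=|I|+1$, $V$ is invertible, $\lambda>0$, and $g$ is zero on $B$ and positive elsewhere. This is the usual nondegeneracy of a linear program. The gap is then $\Delta(\mathcal A)=\underline g\,s\,v$, where
$$\underline g=\min\{1,\ \min_i\lambda^i,\ \min_{x\notin B}g(x)\},\quad s=\min\{1,\ \min_{i\notin I}(\tau^i-c^i(\pi^*))\},\quad v=\min\{1,\lambda_{\min}(V)\}.$$
We take $v=1$ if $I=\emptyset$, and $\Delta(\mathcal A)=0$ if $\mathcal A$ is degenerate.

**Notation.** Let $\phi(x)$ be the projection of $x$ orthogonal to $x_0$. The cost of $x-\phi(x)$ is known, and we denote it by $\kappa(x)$. We stack the cost parameters into $\mu_*\in\mathbb R^{md}$. The vector $\phi_i(x)\in\mathbb R^{md}$ has $\phi(x)$ in block $i$ and zeros elsewhere, so $c^i(x)=\kappa^i(x)+\langle\phi_i(x),\mu_*\rangle$. Finally,
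$$\delta_0=\frac{\gamma}{2T^3},\qquad \lambda_0=\frac1{(ST)^2},$$
$$\beta=1+R\sqrt{2\log\tfrac{m+1}{\delta_0}+d\log(1+TL^2S^2)},\qquad D=\beta^2d\log(1+T^3L^2S^2).$$
Thus $D=O(d^2\log^2T)$ when $R,L,S,m,\gamma$ are fixed.

## 3 Optimism-Pessimism with Refunds

Our algorithm, OPR, divides its data into two parts. The *pilot* data determine a pessimistic policy. The *reserve* data estimate how much of the allowed cost that policy leaves unused. A *reserve rule*, which depends on the observer, manages the division.

> **Algorithm 1 (OPR).** For $t=1,\dots,T$:
> 1. Compute the base policy $p_t$ from the pilot data.
> 2. Obtain $(Z_t,b_t,\zeta_t)$ from the reserve rule and run the test (3).
> 3. If the test passes, compute the refund $y_t$ by (4). Otherwise set $y_t=0$.
> 4. With probability $1/T$, label the round *idle*, play $x_0$, and discard the signals. Otherwise let the reserve rule label the round and draw an action with law $p_t^{y_t}$.

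***Line 1.*** Let $\Sigma_t=S^{-2}\mathrm{Id}+\sum_jx_jx_j^\top$, summed over the earlier pilot rounds. Let $\widehat r_t,\widehat c_t^i$ be the corresponding ridge predictions, clipped to $[0,1]$. Set
$$w_t(x)=\min\{1,\beta\|x\|_{\Sigma_t^{-1}}\},\qquad \widetilde r_t=\widehat r_t+(1+2/\gamma)w_t,\qquad \widetilde c_t^i=\min\{1,\widehat c_t^i+w_t\},$$
except that $\widetilde c_t(x_0)=c_0$. The base policy $p_t$ is a vertex solution of
$$\max_p\ \widetilde r_t(p)\quad\text{subject to}\quad\widetilde c_t(p)\le\tau. \tag{1}$$
Let $I_t$ be its set of tight constraints and let $W_t=w_t(p_t)$. Being a vertex, $p_t$ is supported on at most $|I_t|+1$ actions.

Let $\mathcal E_t$ be the event that, for every $j\le t$, all $m+1$ predictions are within $w_j$ of the truth on $\mathcal A_j$. By Abbasi-Yadkori et al. (2011, Theorem 2), each ridge estimate stays within $\beta$ of its parameter in the $\Sigma_t$-norm for all $t\le T$, with probability at least $1-\delta_0/(m+1)$. Hence $\mathbb P(\mathcal E_T)\ge1-\delta_0$. On $\mathcal E_t$,
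$$c^i\le\widetilde c_t^i\le c^i+2w_t,\qquad r+2w_t/\gamma\le\widetilde r_t\le r+4w_t/\gamma. \tag{2}$$
The following is the optimism lemma of Pacchiano et al. (2020). The propositions of this section are proved in Appendix A.

**Proposition 1.** On $\mathcal E_t$, the policy $p_t$ is feasible, $\widetilde r_t(p_t)\ge r_t^*$, and $r_t^*-r(p_t)\le4W_t/\gamma$.

***Line 2.*** Define $\widetilde V_t,\widetilde v_t,\widetilde s_t$ as $V,v,s$, with $(p_t,\widetilde c_t,I_t)$ in place of $(\pi^*,c,I)$. The reserve rule supplies an estimate $Z_t\in\mathbb R^{md}$, a radius $b_t$, and a bias allowance $\zeta_t\in[0,b_t/2]$. The test requires
$$I_t\neq\emptyset,\qquad\widetilde v_t>0,\qquad2W_t\le b_t\le\gamma,\qquad8mb_t\le\widetilde v_t\widetilde s_t, \tag{3}$$
together with any conditions that the rule adds.

***Line 3.*** The unused cost is $y_t^*=\tau^{I_t}-c^{I_t}(p_t)$. On $\mathcal E_t$, its entries lie in $[0,2W_t]$. Its estimate at $z$ has entries $\widehat y_t^{\,i}(z)=\tau^i-\kappa^i(p_t)-\langle\phi_i(p_t),z\rangle$. With $\mathrm{clip}$ denoting entrywise clipping to $[-b_t,b_t]$, the refund is
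$$y_t=\mathrm{clip}(\widehat y_t(Z_t))-\epsilon_t\mathbf 1,\qquad\epsilon_t=\zeta_t+4mW_tb_t/\widetilde v_t. \tag{4}$$
The agent spends it by tilting the base policy:
$$p_t^y(x)=p_t(x)\big(1+h_t(x)^\top y\big),\qquad h_t(x)=\widetilde V_t^{-1}\big(\widetilde c_t^{I_t}(x)-\tau^{I_t}\big).$$
We always interpret $p_t^0$ as $p_t$. Note that the margin $\epsilon_t$ contains a product of two widths, whereas the margin of OPLB is a single width.

***Line 4, Rule I (blind observer).*** With sums over the earlier reserve rounds, let
$$G_t=\lambda_0\mathrm{Id}+\sum_j\phi(x_j)\phi(x_j)^\top,\qquad Z_t^i=G_t^{-1}\sum_j\phi(x_j)\big(c_j^i-\kappa^i(x_j)\big).$$
Set $b_t=2W_t+\beta\|\phi(p_t)\|_{G_t^{-1}}$ and $\zeta_t=b_t/T$. A non-idle round is labeled pilot with probability $1/4$ and reserve with probability $1/4$. In both cases, $x_t\sim p_t$. Otherwise, $x_t\sim p_t^{2y_t}$ and the signals are discarded. The resulting mixture is $p_t^{y_t}$.

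For this rule, let $\mathcal H_t$ be generated by the earlier labels, the earlier pilot and reserve actions, and the earlier pilot signals.

***Line 4, Rule II (action observer).*** Let $\eta=1/\log T$ and $H=C_0(md+R^2+\log(T/\gamma))$, where $C_0$ is a sufficiently large absolute constant. Epoch $k=0,1,\dots$ has $n_k=\lceil(1+\eta)^kH^{28}\rceil$ rounds. Throughout it,
$$b_t=b:=H^2/\sqrt{n_k}\le H^{-12},\qquad\zeta_t=H^{11}b^2.$$
A non-idle round draws $x_t\sim p_t^{y_t}$. Independently, it is labeled pilot with probability $\eta$ and reserve otherwise. We call a round *narrow* if $w_t\le b_t/4$ on the support of $p_t$.

At the start of epoch $k\ge1$, the estimate is rebuilt from the narrow reserve rounds $j$ of epoch $k-1$. For each such $j$ and each $i$ with $\widetilde\sigma_{ji}^2:=\sigma^2(\widetilde c_j^i(x_j))\ge1/H$, form
$$f_{ji}=\phi_i(x_j)/\widetilde\sigma_{ji},\qquad o_{ji}=(c_j^i-\kappa^i(x_j))/\widetilde\sigma_{ji}.$$
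With $G=\lambda_0\mathrm{Id}+\sum f_{ji}f_{ji}^\top$ and fresh Gaussian noise, initialize
$$Z=G^{-1}\sum f_{ji}o_{ji}+\mathcal N(0,\eta G^{-1}+\lambda_0G^{-2}),\qquad M=(1+\eta)G^{-1}.$$
The rule adds three conditions to the test:

- $k\ge1$ and $\|f_{ji}\|_{G^{-1}}\le b$ for all these features;
- the round is narrow and $\widetilde v_t\ge1/H$;
- $\|\phi_i(p_t)\|_{M_t}\le b/H$ for all $i\in I_t$.

After each non-idle round that passes the test, the rule updates
$$Z_{t+1}=Z_t-(1-u_t)M_t\psi_t,\qquad M_{t+1}=M_t+M_t\psi_t\psi_t^\top M_t, \tag{5}$$
where
$$u_t=h_t(x_t)^\top(\widehat y_t(Z_t)-\epsilon_t\mathbf 1),\qquad\psi_t=-\sum_{i\in I_t}h_t^i(x_t)\phi_i(p_t).$$
In the other rounds of the epoch, $Z$ and $M$ do not change. For this rule, let $\mathcal H_t$ be generated by $\mathcal A_{1:t}$, all earlier actions and labels, and the earlier pilot signals.

**Remark 1.** The update (5) is the main device of the paper. An observer who sees $x_t$ shifts its belief about $Z_t$ by roughly $M_t\psi_t$. Left alone, these shifts would accumulate into a conditional bias as large as a confidence width. The agent therefore subtracts each shift as it occurs. The price is a loss of at most $\psi_t\psi_t^\top$ from the precision $M_t^{-1}$.

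Under either rule, $\mathcal G_t\subseteq\mathcal H_t$, and $\mathcal H_t$ determines $p_t$, $\mathcal E_t$, and the outcome of the test. We call round $t$ *good* if $\mathcal E_t$ holds and either the test fails or
$$\big\|\mathbb E[\mathrm{clip}(\widehat y_t(Z_t))\mid\mathcal H_t]-y_t^*\big\|_\infty\le\zeta_t. \tag{6}$$
Let $\bar y_t=\mathbb E[y_t\mid\mathcal H_t]$. The tilt is affine in $y$, so the law of a non-idle action given $\mathcal H_t$ is $\bar p_t:=p_t^{\bar y_t}$.

**Proposition 2.** If the test passes, then $|h_t(x)^\top y_t|\le1/4$, and $p_t^{y_t}$ and $p_t^{2y_t}$ are distributions. In a good round:

(a) $\bar p_t$ is feasible, and if the test passes, $c^i(\bar p_t)\ge\tau^i-2\epsilon_t$ for all $i\in I_t$;

(b) $r_t^*-r(\bar p_t)\le\big(9W_t+8\zeta_t\mathbb 1\{\text{the test passes}\}\big)/\gamma$.

**Proposition 3.** Under Rule I, and under Rule II with Assumption 4, each round is good with probability at least $1-2\delta_0$.

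**Computational complexity of OPR.** A round requires one linear program with $|\mathcal A_t|$ variables and $m$ cost constraints, and matrix operations in dimension $md$. The agent never computes $\pi_t$, which depends on $\mu_*$.

## 4 Regret Analysis

**Theorem 1 (Blind observer).** For any fixed sequence of action sets, OPR with Rule I satisfies $\mathbb E[c(x_t)]\le\tau$ in every round, and $\mathcal R(T)\le C\sqrt{DT}/\gamma$. Moreover, for every $\Delta\in(0,1]$,
$$\mathcal R(T)\le C\left(\frac{mD}{\gamma^2\Delta}+\frac{\sqrt{DN_\Delta}}{\gamma}\right),\qquad N_\Delta=\#\{t:\Delta(\mathcal A_t)<\Delta\}.$$

When every action set has gap at least $\Delta$, this is $O(d^2\log^2T/\Delta)$ for fixed $m$ and $\gamma$, as in unconstrained linear bandits. No action set needs to appear twice.

For the other observers, call an instance *regular* if the action sets are i.i.d., $\|\mu_*^i\|<S$ for all $i$, and there is $\Delta_0>0$ such that, almost surely, $\Delta(\mathcal A_t)\ge\Delta_0$ and all actions other than $x_0$ have mean costs in $[\Delta_0,1-\Delta_0]$. For a nondegenerate action set, let
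$$h^*(x)=V^{-1}(c^I(x)-\tau^I),\qquad\psi^*(x)=-\sum_{i\in I}h^{*i}(x)\phi_i(\pi^*).$$
On $B$, the vector $\psi^*(x)$ is the gradient of $\log\pi^*(x)$ in the unknown part of $\mu_*$ (Appendix C). Averaging over the action set and $x\sim\pi^*$, define
$$J_{\rm in}=\mathbb E\sum_{i=1}^m\frac{\phi_i(x)\phi_i(x)^\top}{\sigma^2(c^i(x))},\qquad J_{\rm out}=\mathbb E\,\psi^*(x)\psi^*(x)^\top,\qquad\rho=\min\{a\ge0:J_{\rm out}\preceq aJ_{\rm in}\}.$$
The action $x_0$ contributes zero to $J_{\rm in}$. Under optimal play, $J_{\rm in}$ is the Fisher information that the agent receives from one round of cost signals, and $J_{\rm out}$ is the information that one action reveals.

**Theorem 2 (Action observer).** Under Assumption 4, OPR with Rule II is safe for the action observer on every instance, and
$$\mathcal R(T)\le C(\sqrt D+H)\sqrt{T\log T}/\gamma=\widetilde O(md\sqrt T/\gamma).$$
On every regular instance with $\rho<1$, it has $\mathcal R(T)=O(\log^{17}T)$.

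The algorithm does not know $\rho$ or the gap. The last bound is asymptotic, and its constants are uniform over a neighborhood of $\mu_*$. We have not optimized the exponent. Rule II issues no refund in its first $H^{28}$ rounds, so its role is to establish the threshold rather than to serve as a practical method.

**Theorem 3 (Lower bound).** Consider a regular instance whose costs satisfy Assumption 4, are independent of the rewards, and are either Bernoulli or Gaussian with constant variance. Take the action observer and $\rho>1$, or the full observer and $\rho>0$. Then there is a vector $z$ such that any sequence of agents that are safe at both $\mu_*$ and $\mu_T=\mu_*+z/\sqrt T$ satisfies
$$\liminf_{T\to\infty}\frac{\max\{\mathcal R_{\mu_*}(T),\mathcal R_{\mu_T}(T)\}}{\sqrt T}>0.$$
If $m=1$ and the action set is the same in every round, the bound holds for $\mathcal R_{\mu_*}(T)$ alone.

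Theorem 3 is proved in Appendix C. The upper bounds use two lemmas about a nondegenerate action set, proved in Appendix B.

**Lemma 1.** We have $\|\lambda\|_1\le1/\gamma$ and $\pi^*\ge v/(2m)$ on $B$. Every policy satisfies
$$r^*-r(\pi)=g(\pi)+\lambda^\top(\tau^I-c^I(\pi)). \tag{7}$$
Every feasible policy satisfies $\pi\ge(1-\chi)\pi^*$, and hence $\|\pi-\pi^*\|_1\le2\chi$, where $\chi=2m(r^*-r(\pi))/(\underline gv)$.

**Lemma 2.** Suppose that $\mathcal E_t$ holds and $W_t\le\gamma\Delta(\mathcal A_t)/(64m)$. Then $p_t$ has support $B$, $I_t=I$, $\widetilde v_t\ge v/2$, $\widetilde s_t\ge s/2$, and $p_t\ge v/(4m)$ on $B$. If $I=\emptyset$, then $\bar p_t=\pi^*$. If the round is good and passes the test, then $r_t^*-r(\bar p_t)\le2\epsilon_t/\gamma$.

We also use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11). For at most $T$ vectors $a_j$ of norm at most $L$, any $\omega>0$, and $A_j=\omega\,\mathrm{Id}+\sum_{l<j}a_la_l^\top$,
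$$\sum_j\min\{1,\|a_j\|_{A_j^{-1}}^2\}\le2d\log(1+TL^2/\omega). \tag{8}$$

**Proof of safety in Theorems 1 and 2.** In a good round, Proposition 2(a) and the idle probability give $\mathbb E[c^i(x_t)\mid\mathcal H_t]\le\tau^i-\gamma/T$. Since $\mathcal G_t\subseteq\mathcal H_t$,
$$c^i(\pi_t)\le\tau^i-\gamma/T+\mathbb P(\text{round }t\text{ is not good}\mid\mathcal G_t).$$
By Proposition 3 and Markov's inequality, the last term exceeds $\gamma/T$ with probability at most $1/T^2$. A union bound over $t$ finishes the proof. ∎

**Proof of the regret bounds in Theorem 1.** Idle rounds and rounds that are not good contribute at most $2$ to the regret. Let
$$U_t^2=\sum_xp_t(x)\min\{1,\|\phi(x)\|^2_{G_t^{-1}}\}.$$
The pilot and reserve labels each have probability at least $1/5$. Jensen's inequality and (8) give $\mathbb E\sum_t(W_t^2+\beta^2U_t^2)\le20D$.

A passed test implies $\zeta_t\le\gamma/T$. Hence, in a good round,
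$$r_t^*-r(\bar p_t)\le9W_t/\gamma+8/T. \tag{9}$$
By Cauchy-Schwarz, any fixed set of $N\ge1$ rounds contributes at most $C\sqrt{DN}/\gamma$. This gives the first bound and handles the $N_\Delta$ rounds with small gaps. For the remaining good rounds, it suffices to show that
$$r_t^*-r(\bar p_t)\le\frac{Cm(W_t+\beta U_t)^2}{\gamma^2\Delta}+\frac8T. \tag{10}$$
Let $w_0=\gamma\Delta/(64m)$.

*Case 1: $W_t+\beta U_t\ge w_0$.* Multiplying the first term of (9) by $(W_t+\beta U_t)/w_0\ge1$ gives (10).

*Case 2: $W_t+\beta U_t<w_0$.* Lemma 2 applies, and we may assume $I\ne\emptyset$. Since $U_t^2<v/(4m)\le\min_Bp_t$, every $x\in B$ has $\|\phi(x)\|_{G_t^{-1}}<1$. Thus $\|\phi(p_t)\|_{G_t^{-1}}\le U_t$ and $b_t\le2(W_t+\beta U_t)<2w_0$. It follows that $8mb_t\le\Delta/4\le\widetilde v_t\widetilde s_t$, and the test passes. The regret of the round is at most $2\epsilon_t/\gamma\le2/T+16mW_tb_t/(\gamma v)$, which gives (10). ∎

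**Proof of the first regret bound in Theorem 2.** Since $p_t^{y_t}\ge\frac34p_t$, the variable
$$X_t=\mathbb 1\{t\text{ is pilot}\}\min\{1,\|x_t\|^2_{\Sigma_t^{-1}}\}$$
has conditional mean at least $\eta W_t^2/(2\beta^2)$. By (8), $\mathbb E\sum_tW_t^2\le4D/\eta$. In epoch $k$, we have $t\le3n_k/\eta$, so $\zeta_t\le b/H\le H\sqrt{3/(\eta t)}$. Summing Proposition 2(b) over $t$ gives the bound. ∎

**Proof sketch for the polylogarithmic bound.** An epoch of length $n$ starts with precision about $nJ_{\rm in}$, and the updates (5) remove about $nJ_{\rm out}$. If $\rho<1$, precision of order $n$ remains throughout the epoch, so the test keeps passing. Each such round loses only $O(H^{15}/n)$. The full proof is in Appendix B.3.

## 5 Constrained Multi-Armed Bandits

Let the actions be the standard basis of $\mathbb R^K$, with arm $1$ the safe arm. Suppose that the instance is regular and $I\neq\emptyset$. The matrix $V$ is the *between-arm* covariance of the binding costs under $\pi^*$. Define the diagonal *within-arm* covariance by
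$$(V_{\rm w})_{ii}=\sum_{a\ne1}\pi^*(a)\,\sigma^2(c^i(a)),\qquad i\in I.$$

**Proposition 4.** The number $\rho$ is the largest eigenvalue of $V^{-1}V_{\rm w}$. In particular, $\rho<1$ if and only if $V_{\rm w}\prec V$.

*Proof.* For $z\in\mathbb R^{mK}$ and $i\in I$, let $y^i=\sum_{a\ne1}\pi^*(a)z_a^i$. Then $z^\top J_{\rm out}z=y^\top V^{-1}y$. By Cauchy-Schwarz,
$$z^\top J_{\rm in}z=\sum_i\sum_{a\neq1}\frac{\pi^*(a)(z_a^i)^2}{\sigma^2(c^i(a))}\ge y^\top V_{\rm w}^{-1}y.$$
For any $y$, equality is attained by $z_a^i=y^i\sigma^2(c^i(a))/(V_{\rm w})_{ii}$ for $i\in I$, with the other blocks zero. ∎

With one constraint, the optimal policy mixes two arms with costs $c_-<\tau<c_+$, and $V=(\tau-c_-)(c_+-\tau)$. Theorems 2 and 3 then apply instance by instance.

For example, take Bernoulli costs, and suppose that the optimal policy mixes a safe arm of cost $0$ with an arm of cost $c$. Then $\rho=(1-c)/(c-\tau)$. For the action observer, the best regret is
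$$\text{polylogarithmic if }c>\frac{1+\tau}2,\qquad\widetilde\Theta(\sqrt T)\text{ if }\tau<c<\frac{1+\tau}2.$$
The linear program has the same structure on both sides of this threshold. In both cases, the blind observer permits $O(\log^2T)$ regret and the full observer forces $\Omega(\sqrt T)$.

## 6 Related Work

The closest work is Pacchiano et al. (2020), extended in Pacchiano et al. (2025). We take from it the policy-level constraint, the asymmetric confidence radii, the projection away from $x_0$, and the small support of the solution. The form (1), with bonuses averaged over actions, appears in Kitamura et al. (2025). These papers obtain $\sqrt T$ regret.

Gangrade et al. (2024) constrain the played action. They show that regret and violation cannot both be polylogarithmic, and they obtain $O(\log^2T)$ regret with $\widetilde O(\sqrt T)$ violation. Lemma 2 is in the spirit of their identification of the optimal basis. Genalti et al. (2025) prove a $\sqrt T$ lower bound for policy-level constraints. The full-observer case of Theorem 3 is another form of this known barrier. The threshold for the action observer is new to our knowledge.

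Logarithmic regret is known under cumulative constraints (Li et al., 2021; Elumar et al., 2025). There, a later round can correct the cost error of an earlier one. In Theorem 1, each round has its own linear program and must be feasible by itself.

Several ideas come from outside bandits. The refund is a one-step correction with sample splitting (van der Vaart, 1998). The smaller margin of unconditional guarantees is familiar from conformal risk control (Angelopoulos et al., 2024). Sampling from an unknown law without estimating it is the subject of Bernoulli factories (Keane and O'Brien, 1994) and sample amplification (Axelrod et al., 2020). Hu et al. (2006) use Fisher information to bound the variability of adaptive treatment allocations, which is related to our lower bound. The update (5) resembles Gaussian data fission (Leiner et al., 2025) and the inconspicuous trading of the insider in Kyle (1985).

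## 7 Conclusions

The $\sqrt T$ regret of stage-wise constrained bandits on instances with a gap depends on what the constraint is conditioned on. Feasibility in expectation, for every round and action set, is compatible with $O(\log^2T)$ regret. Feasibility given all past actions is compatible with polylogarithmic regret when $\rho<1$, and forces $\sqrt T$ regret when $\rho>1$. The boundary $\rho=1$ and the optimal power of $\log T$ remain open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. ICLR, 2024.
- B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML, 2020.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- E. Elumar, C. Tekin, O. Yağan. Bandits with anytime knapsacks. arXiv:2501.18560, 2025.
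- A. Gangrade, T. Chen, V. Saligrama. Safe linear bandits over unknown polytopes. COLT, 2024.
- G. Genalti, F. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Data-dependent regret bounds for constrained MABs. arXiv:2505.20010, 2025.
- F. Hu, W. Rosenberger, L.-X. Zhang. Asymptotically best response-adaptive randomization procedures. *J. Statist. Plann. Inference*, 2006.
- M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS, 2025.
- A. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.
- J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. *JASA*, 2025.
- X. Li, C. Sun, Y. Ye. The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. ICML, 2021.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. arXiv:2006.10185, 2020.
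- A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. *JMLR*, 2025.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Proofs of Section 3

We drop the index $t$ when the round is fixed.

### A.1 Proof of Proposition 1

Feasibility follows from (2). Let $\pi^*$ be optimal, and mix it with $x_0$, giving $\pi^*$ the weight $a=\gamma/(\gamma+2w(\pi^*))$. The $i$-th pessimistic cost of the mixture is at most
$$a(\tau^i+2w(\pi^*))+(1-a)(\tau^i-\gamma)=\tau^i.$$
Its optimistic reward is at least $a(r^*+2w(\pi^*)/\gamma)\ge r^*$, because $r^*\le1$. Hence $\widetilde r(p)\ge r^*$, and (2) gives the last claim. ∎

### A.2 Proof of Proposition 2

If the test fails, Proposition 1 applies. Suppose that it passes, and write $I=I_t$. Then $4mWb/\widetilde v\le W/2\le b/4$. So $\epsilon\le\zeta+W/2\le b$ and $\|y\|_\infty\le2b$. Therefore
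$$|h(x)^\top y|\le2mb/\widetilde v\le\widetilde s/4\le1/4, \tag{11}$$
and the same holds for $\bar y$. Since $\widetilde c^I(p)=\tau^I$, we have $h(p)=0$. Thus the tilts are distributions, and $\widetilde c^I(p^y)=\tau^I+y$.

(a) For $i\notin I$, (11) gives $c^i(\bar p)\le\widetilde c^i(p)+\widetilde s/4\le\tau^i$. For $i\in I$,
$$c^i(\bar p)=\tau^i-y^{*i}+\bar y^i-\sum_xp(x)\big(\widetilde c^i(x)-c^i(x)\big)h(x)^\top\bar y.$$
By (2) and (11), the sum has absolute value at most $4mWb/\widetilde v=\epsilon-\zeta$. By (6), $|\bar y^i-y^{*i}+\epsilon|\le\zeta$. Hence $c^i(\bar p)\in[\tau^i-2\epsilon,\tau^i]$.

(b) Let $\widetilde\lambda\ge0$ be optimal multipliers of (1). Then
$$\widetilde r(x)\le\widetilde r(p)+\widetilde\lambda^\top(\widetilde c^I(x)-\tau^I),$$
with equality on the support of $p$. Taking $x=x_0$ gives $\gamma\|\widetilde\lambda\|_1\le\widetilde r(p)\le1+3W/\gamma\le4$. Since $\bar y\ge-2\epsilon\mathbf 1$,
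$$\widetilde r(\bar p)=\widetilde r(p)+\widetilde\lambda^\top\bar y\ge r^*-8\epsilon/\gamma.$$
Also $\bar p\le\frac54p$, so $\widetilde r(\bar p)-r(\bar p)\le5W/\gamma$. Now use $\epsilon\le\zeta+W/2$. ∎

### A.3 Proof of Proposition 3 for Rule I

The process generating $\mathcal H_t$ never uses the reserve signals. Given $\mathcal H_t$, the noises of different reserve rounds are therefore independent, centered, and $R$-sub-Gaussian.

Let $a=\|\phi(p)\|_{G^{-1}}$. The error $\widehat y^i(Z)-y^{*i}$ is the sum of a centered $Ra$-sub-Gaussian variable $N$ and the ridge bias $\lambda_0\phi(p)^\top G^{-1}\mu_*^i$. The bias has absolute value at most $\sqrt{\lambda_0}Sa=a/T$. On $\mathcal E_t$, clipping changes $\widehat y^i$ by at most $(|N|-(\beta-1)a)_+$. The expectation of this quantity is at most
$$\frac{2R^2a}{\beta-1}\exp\Big(-\frac{(\beta-1)^2}{2R^2}\Big)\le\frac{(\beta-1)a}T.$$
The total bias is at most $\beta a/T\le\zeta_t$. So every round in which $\mathcal E_t$ holds is good. ∎

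### A.4 Proof of Proposition 3 for Rule II

We use a notion of closeness from differential privacy (Dwork and Roth, 2014). Two laws $P,Q$ are *$(\alpha,\delta)$-close* if $P(E)\le e^\alpha Q(E)+\delta$ and $Q(E)\le e^\alpha P(E)+\delta$ for all events $E$. Three facts follow directly from the definition.

- The inequalities extend to expectations of $[0,1]$-valued functions.
- Closeness is preserved by mixing and by applying a common Markov kernel.
- The ends of a chain of $(\alpha_j,\delta_j)$-close laws are $(\alpha,e^\alpha\sum_j\delta_j)$-close, where $\alpha=\sum_j\alpha_j$.

Fix a round $t$ in an epoch $k\ge1$ that starts at $t_0$. Since $n_k\le2n_{k-1}\le2T$, we have $T^{-1/2}\le b\le H^{-12}$. Condition on a value of $\mathcal H_{t_0}$ for which $\mathcal E_{t_0}$ holds and all $\|f_{ji}\|_{G^{-1}}\le b$. For any other value, either $\mathcal E_t$ or the test fails. Put $\nu=\mu_*-\lambda_0G^{-1}\mu_*$. We compare the process with one in which $Z_t$ is exactly $\mathcal N(\nu,M_t)$ given $\mathcal H_t$.

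**Step 1: the initial estimate.** The reserve signals of epoch $k-1$ have not been used before $t_0$. The normalized noises $\xi_{ji}=o_{ji}-\langle f_{ji},\mu_*\rangle$ are thus independent and centered. They are $H$-sub-Gaussian because $R\sqrt H\le H$. Narrowness, (2), and the Lipschitz property of $\sigma^2$ give $|\mathbb E\xi_{ji}^2-1|\le Hb$. With $q_{ji}=G^{-1/2}f_{ji}$,
$$G^{1/2}(Z-\nu)=\sum q_{ji}\xi_{ji}+\mathcal N(0,\eta\,\mathrm{Id}+\lambda_0G^{-1}).$$
If all $\xi_{ji}$ were standard normal, $Z$ would have law $\mathcal N(\nu,M)$. We replace them by standard normals one at a time.

For one replacement, it suffices to compare $a\xi+N$ with $aN'+N$, where $N,N'$ are independent standard normals and $a=\|q\|/\sqrt\eta\le\sqrt Hb$. Indeed, $\sqrt\eta N$ is the component of the $\mathcal N(0,\eta\,\mathrm{Id})$ noise along $q$, and everything else is independent and common to both laws.

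Divide the density of $a\xi+N$ at $z$ by the standard normal density. For $|z|\le H$, the ratio is
$$\mathbb E\exp(za\xi-a^2\xi^2/2)=1+\tfrac12a^2(z^2-1)\mathbb E\xi^2+O(a^3H^6),$$
with an absolute constant. To bound the remainder, note that the third derivative of $u\mapsto e^{zu-u^2/2}$ is at most $C(H+|u|)^3e^{H|u|}$ in absolute value, and that $Ha\xi$ is $1$-sub-Gaussian. The same expansion holds for $N'$.

The log-ratio of the two densities on $[-H,H]$ is therefore at most $Ca^2H^7b$ in absolute value. Both laws give mass at most $2e^{-H^2/4}$ to the complement. There are at most $mT$ replacements, and $\sum a^2\le md/\eta\le H^2$. Hence the law of the initial $Z$ is $(CH^9b,\,CmTe^{-H^2/4})$-close to $\mathcal N(\nu,M)$.

**Step 2: one update.** Consider a non-idle round $j$ that passes the test and in which $\mathcal E_j$ holds. Suppose that $Z\sim\mathcal N(\nu,M)$ given the history. Since $G$ is block diagonal and $M\succeq G^{-1}$,
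$$|\langle\phi_i(p),\nu-\mu_*\rangle|\le\sqrt{\lambda_0}\,S\,\|\phi_i(p)\|_M\le b/(HT)\le b^2\qquad(i\in I_j).$$
Thus $\widehat y^i(Z)$ is normal, with mean within $b^2$ of $y^{*i}\in[0,b/2]$ and standard deviation at most $b/H$. Let $F$ be the set of $z$ at which no entry of $\widehat y(z)$ is clipped. Gaussian tail bounds give
$$\mathbb P(Z\notin F)\le\delta_1:=2me^{-H^2/32}\le b^3,\qquad\big|\mathbb E\,\mathrm{clip}(\widehat y^i(Z))-y^{*i}\big|\le2b^2. \tag{12}$$

Let $u_x(z)=h(x)^\top(\widehat y(z)-\epsilon\mathbf 1)$. This function is affine in $z$, and its gradient $\psi_x$ is the vector used in (5) when $x$ is played. On $F$, the action $x$ has probability $p(x)(1+u_x(z))$, and $|u_x(z)|\le H^2b$ by (11). Compare the joint law of $(x,Z)$ with the measure
$$Q_0(x,dz)=p(x)\exp\big(u_x(z)-u_x(z)^2/2\big)\,\mathcal N(\nu,M)(dz).$$
On $F$, the log-ratio of the two is at most $H^6b^3$ in absolute value. Off $F$, both have mass at most $2\delta_1$, because $u-u^2/2\le1/2$. So $Q_0$ has total mass $\exp(O(H^6b^3))$, and its normalization is $(CH^6b^3,C\delta_1)$-close to the true joint law.

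Under the normalized $Q_0$ and given $x$, the vector $Z$ is Gaussian with precision $A=M^{-1}+\psi_x\psi_x^\top$. The gradient of its negative log-density, evaluated at $Z$, is
$$M^{-1}(Z-\nu)-(1-u_x(Z))\psi_x.$$
For any Gaussian with precision $A$, this gradient has law $\mathcal N(0,A)$. The updated vector in (5) equals $\nu$ plus $M$ times this gradient. Given $x$, it therefore has exactly the law
$$\mathcal N(\nu,MAM)=\mathcal N(\nu,\,M+M\psi_x\psi_x^\top M).$$

**Step 3: the whole epoch.** Define an *ideal transition* for the rounds covered by Step 2. It draws $x$ from its marginal under the normalized $Q_0$, and then draws the next $Z$ from the Gaussian just displayed. In other rounds, it equals the real transition.

Everything else that enters the history is conditionally independent of $Z$. This includes the labels, the pilot signals, the next action set, and the action of a round that is idle or fails the test. So, after a Gaussian start and ideal transitions, $Z_j\mid\mathcal H_j\sim\mathcal N(\nu,M_j)$ on $\mathcal E_j$.

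Starting from the real process, make the initial estimate Gaussian. Then replace the transitions by ideal ones in chronological order. Step 2 applies to each replacement, since all earlier transitions are already ideal. Let $P$ and $Q$ be the real and fully ideal laws of the history $\mathcal H_t$ together with $Z_t$. They are $(\alpha,\delta)$-close with
$$\alpha\le CH^9b+Cn_kH^6b^3\le CH^{10}b\le1,\qquad\delta\le e^{-H}.$$

**Step 4: conditional means.** Fix $i$, and let $X=\mathrm{clip}(\widehat y_t^{\,i}(Z_t))-y_t^{*i}$. Let $E$ be the set of histories for which $\mathcal E_t$ holds, the test passes, $i\in I_t$, and $\mathbb E_P[X\mid\mathcal H_t]>H^{11}b^2$. The function $f=\mathbb 1_E\,(X+2b)/(4b)$ takes values in $[0,1]$. By (12), $\mathbb E_Qf\le\frac12(1+b)Q(E)$. Using closeness twice,
$$\big(\tfrac12+\tfrac14H^{11}b\big)P(E)\le\mathbb E_Pf\le\tfrac12e^{2\alpha}(1+b)P(E)+4\delta\le\big(\tfrac12+CH^{10}b\big)P(E)+4\delta.$$
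For large $C_0$, this gives $P(E)\le4\delta/b$. The same argument applies to $-X$. So the probability that $\mathcal E_t$ holds and the round is not good is at most $8m\sqrt Te^{-H}\le\delta_0$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 1

Identity (7) is the average of the definition of $g$. Also $0\le g(x_0)\le1-\gamma\|\lambda\|_1$.

The points $c^I(x)$, $x\in B$, are affinely independent. Hence every policy $\pi'$ supported on $B$ satisfies
$$\pi'(x)=\pi^*(x)\big(1+h^*(x)^\top(c^I(\pi')-\tau^I)\big), \tag{13}$$
because both sides have the same total mass and the same cost $c^I$. Taking $\pi'$ to be the point mass at $x$ gives $\pi^*(x)\ge1/(1+m/v)\ge v/(2m)$.

Let $\pi$ be feasible, let $a$ be its mass outside $B$, and let $\omega=(r^*-r(\pi))/\underline g$. By (7), $a+\|\tau^I-c^I(\pi)\|_1\le\omega$. The policy $\pi'=\pi\mathbb 1_B+a\pi^*$ then has $\|c^I(\pi')-\tau^I\|_\infty\le\omega$. By (13), on $B$,
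$$\pi=\pi'-a\pi^*\ge(1-m\omega/v-\omega)\pi^*\ge(1-\chi)\pi^*.\qquad∎$$

### B.2 Proof of Lemma 2

Proposition 1 and Lemma 1 give $p\ge(1-s/8)\pi^*$. In particular, $p\ge v/(4m)$ on $B$. For $i\notin I$,
$$\widetilde c^i(p)\le c^i(\pi^*)+s/8+2W\le\tau^i-s/2.$$
So $I_t\subseteq I$. Now $|I|+1=|B|\le|\mathrm{supp}\,p|\le|I_t|+1$ forces $I_t=I$ and $\mathrm{supp}\,p=B$. The same display gives $\widetilde s\ge s/2$.

Replacing $\widetilde c$ by $c$ changes each entry of $\widetilde V$ by at most $4W$. Hence $\widetilde V\succeq\frac78V-4mW\,\mathrm{Id}$, and $\widetilde v\ge v/2$.

If $I=\emptyset$, then $B$ is a single action and $\bar p=\pi^*$. In the last case, $\bar p$ is supported on $B$, so (7) and Proposition 2(a) bound its regret by $2\epsilon\|\lambda\|_1\le2\epsilon/\gamma$. ∎

### B.3 Proof of the polylogarithmic bound in Theorem 2

Asymptotic notation refers to $T\to\infty$ on a fixed regular instance, uniformly over epochs. We write $n=n_k$, so that $n_{k-1}=(1-o(1))n$. Note that $H=\Theta(\log T)$ and that there are $O(\log^2T)$ epochs.

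We use a standard martingale Chernoff bound. For adapted variables in $[0,1]$, with probability at least $1-2\delta$, their sum and the sum of their conditional means are each at most twice the other plus $2\log(1/\delta)$. We apply this bound and Hoeffding's inequality $O(\log^2T)$ times, with $\delta=T^{-2}$. We work on the event that all these bounds hold and all rounds are good. Its complement contributes $O(1)$ to the regret.

**Step 1: widths.** The Chernoff bound for the variables $X_t$ of Section 4, together with (8), gives $\sum_tW_t^2=O(\log^3T)$. Call a round *identified* if $W_t\le\gamma\Delta_0/(64m)$. All but $O(\log^3T)$ rounds are identified, and Lemma 2 applies to them. For large $T$, every narrow round is identified.

**Step 2: coupling.** Given the entire past, $\mathcal A_t$, and the label, couple $x_t$ maximally with a draw $x_t^*\sim\pi_t^*$. The triples formed by $\mathcal A_t$, the label, and $x_t^*$ are i.i.d. We extend this i.i.d. sequence to the end of the last epoch.

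On $\mathcal E_t$, the probability that $x_t\ne x_t^*$, given the past and $\mathcal A_t$, is $O(W_t+b+1/T)$. This is trivial in an unidentified round. In an identified round, it follows from Proposition 1, Lemmas 1 and 2, and (11). The number of mismatches in an epoch is therefore
$$O\big(\sqrt{n\log^3T}+nb+\log T\big)=o(\eta n).$$
We apply Hoeffding's inequality to the entries of the three matrix sums below, evaluated at $x_t^*$. The deviations are $O(\sqrt{n\log T})=o(\eta n)$.

**Step 3: the pilot.** Let $\Gamma=\mathbb E[x_t^*x_t^{*\top}]$, and let $\mathcal U$ be the range of $J_{\rm in}$. Almost surely, every $x\in B$ lies in the range of $\Gamma$ and has $\phi_i(x)\in\mathcal U$ for all $i$.

The pilot rounds of epoch $k-1$ with $x_t=x_t^*$ give $\Sigma_t\succeq S^{-2}\mathrm{Id}+\frac12\eta n\Gamma$ throughout epoch $k\ge1$. Hence $w_t(x)=O(\log T/\sqrt n)\le b/4$ on $B$. So every identified round in an epoch $k\ge1$ is narrow.

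**Step 4: information received.** Let $k\ge2$. The features $f_{ji}$ come from identified rounds, so they lie in $\mathcal U$. They are bounded, because $\widetilde\sigma_{ji}^2=\sigma^2(c^i(x_j))+O(b)$ is bounded below unless $x_j=x_0$, in which case $f_{ji}=0$. For the same reason, the cutoff $1/H$ removes no nonzero feature when $T$ is large.

All but $o(n)$ reserve rounds of epoch $k-1$ are narrow and have $x_t=x_t^*$. Therefore
$$G\succeq\lambda_0\mathrm{Id}+(1-o(1))\,nJ_{\rm in},$$
and $\|f_{ji}\|_{G^{-1}}=O(n^{-1/2})\le b$.

**Step 5: information revealed.** A round that triggers (5) is narrow. In such a round, $p_t=\pi_t^*+O(b)$, $\widetilde c_t=c+O(b)$ on $B$, and $\widetilde V_t=V+O(b)$. Thus $\psi_t\in\mathcal U$ and $\psi_t=\psi^*(x_t)+O(b)$. The sum over the updates of an epoch satisfies
$$\sum\psi_t\psi_t^\top\preceq nJ_{\rm out}+o(n)J_{\rm in}\preceq(\rho+o(1))\,nJ_{\rm in}.$$
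By the Sherman-Morrison formula, each update has $M_{t+1}^{-1}\succeq M_t^{-1}-\psi_t\psi_t^\top$. So throughout epoch $k\ge2$,
$$M_t^{-1}\succeq\tfrac12\lambda_0\mathrm{Id}+(1-\rho-o(1))\,nJ_{\rm in}.$$
Since $\rho<1$, every identified round has $\|\phi_i(p_t)\|_{M_t}=O(n^{-1/2})\le b/H$. By Lemma 2, every identified round with $I\ne\emptyset$ passes the test.

**Step 6: summation.** By Proposition 2(b), epochs $0$ and $1$ contribute $O(\sqrt{H^{28}\log^3T}+H^{15})$. Unidentified rounds contribute $O(\log^3T)$, and idle rounds contribute at most $1$ in expectation. Every other round either has $I=\emptyset$ and no regret, or contributes at most $2\epsilon_t/\gamma=O(H^{15}/n)$. Summing over the epochs gives $O(\log^{17}T)$.

Apart from the known parameters, the constants depend only on lower bounds for $\Delta_0$, $1-\rho$, and the nonzero eigenvalues of $\Gamma$ and $J_{\rm in}$. Small perturbations of $\mu_*$ that preserve $c_0$ leave the optimal supports unchanged (Appendix C). These quantities therefore stay bounded below, and the bound is locally uniform. ∎

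## C Proof of the Lower Bound

Choose $z$ with blocks orthogonal to $x_0$, and write $\iota_{\rm in}=z^\top J_{\rm in}z$ and $\iota_{\rm out}=z^\top J_{\rm out}z$. For the action observer, choose it so that $\iota_{\rm out}>\iota_{\rm in}$. For the full observer, choose it so that $\iota_{\rm out}>0$. By regularity, $\mu_T$ satisfies our assumptions with the same $c_0$ for large $T$. The reward distributions are left unchanged.

Let $\Psi_t(x)=\langle\psi^*(x),z\rangle$ on $\mathcal A_t$. These functions are uniformly bounded, $\Psi_t(\pi_t^*)=0$, and $\mathbb E\,\Psi_t^2(\pi_t^*)=\iota_{\rm out}$.

**Step 1: the perturbed optimum.** The optimal weights solve the square system
$$\sum_{x\in B}\pi(x)(1,c^I(x))=(1,\tau^I),$$
and the dual variables solve a system with the transposed matrix. By (13), the inverse matrix is uniformly bounded. So for large $T$, the optimum $\pi_{t,T}^*$ under $\mu_T$ has the same $B$ and $I$, and its gap is at least $\Delta_0/2$. Applying (13) to it gives
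$$\pi_{t,T}^*(x)=\pi_t^*(x)\big(1+\Psi_t(x)/\sqrt T+O(1/T)\big). \tag{14}$$

Let $P$ and $P'$ be the laws of the interaction under $\mu_*$ and $\mu_T$. They are mutually absolutely continuous. Let $\pi_t$ and $\pi_t'$ be the corresponding policies, viewed as functions of what the observer has seen. Suppose, for a contradiction, that both regrets are $o(\sqrt T)$ along a subsequence. Safety and Lemma 1 give
$$\mathbb E_P\sum_t\|\pi_t-\pi_t^*\|_1\le\frac{4m}{\Delta_0}\big(\mathcal R_{\mu_*}(T)+1\big)+2=o(\sqrt T). \tag{15}$$
In the same way, $\mathbb E_{P'}\sum_t\|\pi_t'-\pi_{t,T}^*\|_1=o(\sqrt T)$.

**Step 2: information received.** The chain rule, the quadratic expansion of the Gaussian or Bernoulli divergence, and (15) give
$$\mathrm{KL}(P\|P')=\frac{1+o(1)}{2T}\,\mathbb E_P\sum_{t,i}\frac{\langle\phi_i(x_t),z\rangle^2}{\sigma^2(c^i(x_t))}\longrightarrow\frac{\iota_{\rm in}}2.$$
For any event, $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$. So events whose $P'$-probability tends to zero also have $P$-probability tending to zero.

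Let $K_T=\sum_t\mathrm{KL}(\pi_t\|\pi_t')$. For the action observer, the chain rule and data processing give
$$\mathbb E_PK_T\le\iota_{\rm in}/2+o(1). \tag{16}$$
For the full observer, the law of the next action given the history does not depend on the instance, so $K_T=0$. In both cases, Pinsker's inequality and (15) give
$$\mathbb E_P\sum_t\|\pi_t'-\pi_t^*\|_1=O(\sqrt T). \tag{17}$$

**Step 3: the policies must move.** By Steps 1 and 2, $\sum_t\|\pi_t'-\pi_{t,T}^*\|_1=o_P(\sqrt T)$. Together with (14) and the law of large numbers, this gives
$$\frac1{\sqrt T}\sum_t\Psi_t(\pi_t')\ge\iota_{\rm out}-o_P(1). \tag{18}$$

This is the only use of the regret at $\mu_T$. If $m=1$ and the action set is fixed, safety at $\mu_T$ is enough. In that case, choose the sign of $z$ so that $y=\langle\phi(\pi^*),z\rangle>0$. With $P'$-probability tending to one, and hence with $P$-probability tending to one, all $\pi_t'$ are feasible under $\mu_T$. With $c$ still denoting the cost under $\mu_*$, we then have
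$$\Psi_t(\pi_t')=\frac yV\big(\tau-c(\pi_t'))\ge\frac{y\,\langle\phi(\pi_t'),z\rangle}{V\sqrt T}.$$
Now (18) follows from (17), because $\iota_{\rm out}=y^2/V$.

**Step 4: information revealed.** For any function $f$,
$$\mathrm{KL}(\pi\|\pi')\ge f(\pi)-\log\sum_x\pi'(x)e^{f(x)}.$$
Take $f=-\Psi_t/\sqrt T$, use $\log a\le a-1$, and expand the exponential. By (15), (17), and (18),
$$K_T\ge\frac1{\sqrt T}\sum_t\big(\Psi_t(\pi_t')-\Psi_t(\pi_t)\big)-\frac1{2T}\sum_t\Psi_t^2(\pi_t')-O(T^{-1/2})\ge\frac{\iota_{\rm out}}2-o_P(1).$$
Since $K_T\ge0$, it follows that $\liminf\mathbb E_PK_T\ge\iota_{\rm out}/2$. This contradicts (16) for the action observer, and it contradicts $K_T=0$ for the full observer. ∎
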